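\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{prop}[defn]{Proposition}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{thrm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{ex}[defn]{Example}
\newtheorem{remark}[defn]{Remark}
\newtheorem{setup}[defn]{Notation}
\newtheorem{ass}[defn]{Assumption}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\gen}{\mathcal{G}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\xxx}{\mathcal{X}}
\newcommand{\uuu}{\mathcal{U}}
\newcommand{\hhh}{\mathscr{H}}
\newcommand{\mmm}{\mathscr{M}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf Exact Arbitrage-Free Regularization in a Generalized HJM-type Framework}
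\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arbitrage-free regularization replaces the projection of a factor-model onto the arbitrage-free
models by a penalized problem. Kratsios and Hyndman showed, for coercive losses, that the two
problems agree in the limit of an infinite penalty parameter $\lambda$. We show, without
coercivity, that they agree exactly beyond an explicit and optimal finite value of $\lambda$. This
holds when the price drift is penalized, the model class is closed under a conditional-expectation
correction, the loss is Lipschitz along that correction, and the time weight meets an
integrability condition. We then penalize the drift divided by the $\theta$-th power of the price;
$\theta=1$ gives the excess return. For smooth bond models with bounded short rate, finite horizon
and log-price loss, driven by an elliptic diffusion on a closed $d$-dimensional manifold with a
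smooth positive initial density, there is a dichotomy. If $d\theta<2$, the regularization is exact
for large $\lambda$. If $d\theta\ge2$, its value for large $\lambda$ is that of the projection onto
the supermartingale models, so it can fail even as $\lambda\uparrow\infty$. In the same setting,
with the forward-rate loss, penalizing the HJM drift condition is consistent for every smooth
target if and only if $d=1$. Both behaviours are inherited by neural networks of growing size.
\end{abstract}

\noindent{\itshape Keywords:} Arbitrage-Free Regularization, Exact Penalization, HJM Models,
Fefferman's Inequality, Bond Pricing, Deep Learning.

\section{Introduction}

In the framework of Heath, Jarrow and Morton \cite{HJM}, absence of arbitrage is a restriction on
the drift of the forward-rate curve. Many factor-models which fit data well violate this
restriction \cite{BC,Fil}. Kratsios and Hyndman \cite{KH} proposed to replace such a model by the
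nearest member of a hypothesis class whose prices are all local martingales, and to compute that
member by penalizing the drift. Their main result, \cite[Theorem 2.5]{KH}, is that the penalized
problems converge to the constrained one as the penalty parameter $\lambda$ tends to infinity. It
requires a coercive loss, that is, compact sublevel sets, and a closed non-empty set of
arbitrage-free models inside the hypothesis class. No-arbitrage terms have since been used to train
neural filters \cite{GH} and generative models \cite{LG} for the yield curve. We know of no
sharpening of the convergence theorem.

That theorem leaves three points open. It gives no estimate at a finite $\lambda$, where every
computation takes place. A class of networks of fixed size need not contain an arbitrage-free
model. Lastly, an $L^p$ loss does not have compact sublevel sets on the infinite-dimensional class
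which networks of growing size fill out.

The first aim of this paper is to address these points. Every model has a canonical arbitrage-free
correction, obtained by conditional expectation. For an arbitrary loss, and any hypothesis class
containing an arbitrage-free model, Theorem~\ref{thm_main} places the penalized optimizers within
$O(1/\lambda)$ of their corrections. If the class is closed under correction and the loss is
Lipschitz along it, then the penalized and constrained problems have the same value and the same
minimizers beyond a finite threshold. An oracle inequality covers subclasses with no
arbitrage-free member. For the price-drift penalty of \cite{KH}, the only further requirements are
integrability conditions, and the threshold is explicit and optimal. In Example~\ref{ex_two} it
lies below $2$, so that all the penalized problems, $\lambda\ge 2$, are exact. The hypotheses for
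exactness and those of \cite{KH} are not nested. This cannot be avoided, since under compactness
alone the convergence can be arbitrarily slow (Remark~\ref{rem_sharp}).

The second aim is to decide which penalties remain valid without compactness. For bonds, one
usually penalizes the drift divided by the price \cite{KH,GH}. Dividing by the $\theta$-th power of
the price does not change the zeros of the penalty, but it can change the limiting problem.
Consider smooth bond models with bounded short rate on a finite horizon, driven by an elliptic
diffusion on a closed $d$-dimensional manifold with a smooth positive initial density. For the
log-price loss, Theorem~\ref{thm_bond} computes the value of the penalized problem for all large
$\lambda$. It is the least loss of an arbitrage-free model if $d\theta<2$, and the least loss of a
supermartingale model if $d\theta\geq2$. Theorem~\ref{thm_fwd} treats the $L^p$ distance between
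forward-rate curves. There, penalizing the HJM drift condition is exact with one factor and can
fail for every $\lambda$ with two or more, while a price-weighted penalty is exact in every
dimension. These negative results concern non-parametric classes, and not the affine classes
implemented in \cite{KH,GH}.

Two earlier lines of work are close to this dichotomy. Wang, Li, He and Wang \cite{WLHW} showed
that a small $L^p$ residual controls the solution of certain Hamilton--Jacobi--Bellman equations in
dimension $n$ when $p$ is large compared with $n$, and may fail to do so when $p\le n/4$. In our
problem a large exponent is no remedy, because the penalty of \cite{KH} takes the expectation
outside of the $L^\lambda$ norm. Secondly, it is known that supermartingales arise as limits of
non-negative martingales \cite{CS,PR}. Our approximation is of the same nature, but it has to be
made by smooth functions of the given factors and at vanishing penalty, and this is where the
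dimension enters. Concentrating a defect on many small sets is an idea familiar from homogenization
\cite{CM}.

\subsection{Background}

The tools used below are collected first. All processes live on a stochastic base
$(\Omega,\F,\{\F_t\}_t,\pp)$ satisfying the usual conditions, and $q'=q/(q-1)$ denotes the
conjugate of an exponent $q>1$.

\subsubsection{Exact Penalization}

A penalty is called exact if a finite multiple of it enforces the constraint \cite{Zan}. The
classical route to exactness combines a Lipschitz loss with an \emph{error bound}, which estimates
the distance to the constraint set by the penalty; see \cite[Proposition 2.4.3]{Cla}. We follow
this route. The work lies in proving the error bounds and in finding what happens when they fail.

\subsubsection{Martingale Inequalities}

The first inequality below is a form of Fefferman's inequality \cite{Gar}, and is the probabilistic
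counterpart of the tent-space duality of \cite{CMS}. The second is also classical. The short proofs
are included for completeness.

\begin{lem}\label{lem_mart}
\begin{enumerate}[(i)]
\item Let $1<q<\infty$, let $\tau,b>0$, and let $V,H\ge0$ be progressively measurable. If
$\E[\int_s^\tau H_t^{q'}dt\mid\F_s]\le b^{q'}$ a.s.\ for each $s\in[0,\tau]$, then
\[
\E\int_0^\tau V_tH_t\,dt\le q^{1/q}\,b\;\E\Big[\Big(\int_0^\tau V_t^q\,dt\Big)^{1/q}\Big].
\]
\item If $M$ is a non-negative continuous martingale on $[t_0,t_1]$ and $0<\alpha<1$, then
$\E[\sup_tM_t^{1-\alpha}]\le\alpha^{-1}\E[M_{t_0}^{1-\alpha}]$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) We may assume that the right-hand side is finite. Put $B_t=(\eps+\int_0^tV_s^qds)^{1/q}$, so
that $V^qB^{1-q}dt=q\,dB$. H\"older's inequality gives
\[
\E\int_0^\tau VH\,dt\le\big(q\,\E B_\tau\big)^{1/q}\Big(\E\int_0^\tau H^{q'}B\,dt\Big)^{1/q'}.
\]
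Write $B_t=B_0+\int_0^t\dot B_sds$, interchange the integrals, and condition on $\F_s$. This bounds
the last expectation by $b^{q'}\E B_\tau$. Now let $\eps\downarrow0$.

(ii) Integrate the maximal inequality $\pp(\sup_tM_t>a\mid\F_{t_0})\le\min\{1,M_{t_0}/a\}$ against
$(1-\alpha)a^{-\alpha}da$.
\end{proof}

\subsubsection{Diffusions on Closed Manifolds}\label{sss_diff}

Let $\mmm\subset\rr^N$ be a compact connected smooth manifold without boundary, of dimension
$d\ge1$. Let the metric $g_t$ and the vector field $b_t$ be smooth on $[0,1]\times\mmm$. Let $\beta$
be an $\{\F_t\}$-Markov diffusion with generator $\gen_t=\frac12\Delta_{g_t}+b_t$, whose initial law
has a smooth positive density with respect to the volume $dy$ of $g_0$. For a smooth function
$r(t,x)$ put
\[
\LL^r\triangleq\partial_t+\gen_t-r .
\]
For $t<s$ define the kernel $k^r_{s,y}(t,x)$ by
$\int k^r_{s,y}(t,x)f(y)dy=\E_{t,x}[e^{-\int_t^sr(v,\beta_v)dv}f(\beta_s)]$, and set it equal to $0$
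for $t\ge s$. We use the following standard facts; see \cite{Aro,Fri} and
\cite[Chapters 24 and 26]{Chow}.
\begin{enumerate}
\item[(D1)] For smooth $f$ and $g$, the problem $\LL^rF=-g$ on $[0,T]\times\mmm$, $F(T,\cdot)=f$,
has a unique smooth solution, namely
\[
F(t,x)=\int k^r_{T,y}(t,x)f(y)\,dy+\int_t^T\!\!\int k^r_{s,y}(t,x)g(s,y)\,dy\,ds\qquad(t<T).
\]
It is jointly smooth in $(t,x,T)$, for $t\le T$, if $f$ and $g$ depend smoothly on $T$.
\item[(D2)] On $\{t<s\}$ the kernel is jointly continuous, is smooth in $(t,x)$, and solves
$\LL^rk^r_{s,y}=0$. Moreover
\[
0\le k^r_{s,y}(t,x)\le C(s-t)^{-d/2}\exp\Big(-\frac{\operatorname{dist}(x,y)^2}{C(s-t)}\Big),
\]
where $C$ depends on $r$ only through a bound on $\sup|r|$.
\item[(D3)] The density of $\beta_t$ is bounded above and away from $0$, uniformly in $t\in[0,1]$.
\end{enumerate}

\subsection{The Arbitrage-Free Regularization Problem}

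The assets are indexed by a Borel set $\uuu$ in a Euclidean space, carrying a probability measure
$\nu$. Asset $u$ either has a maturity $\tau(u)<\infty$ and is traded on $I_u=[0,\tau(u)]$, or it is
perpetual and is traded on $I_u=[0,\infty)$. In the second case we put $\tau(u)=0$. These data are
Borel in $u$. Fix a probability measure $\mu(dt,du)=w(t,u)\,dt\,\nu(du)$ on $\{(t,u):t\in I_u\}$,
with $w>0$.

In \cite{KH}, a factor-model $\phi$ produces the prices $X_t(u)=S_t(\phi^u_t,[\phi^u]_t;u)$, where
$\phi^u_t=\phi(t,\beta_t,u)$ and $S$ is a path-dependent functional. The drift of $X(u)$ is computed
in \cite[Proposition 2.1]{KH} by the functional It\^o formula. We need only that a drift exists, so
jumps and non-Markovian factors are also allowed.

\begin{ass}\label{ass_standing}
Throughout, $\xxx$ is a non-empty set of models and $\ell:\xxx\to[0,\infty)$ is a loss. Each
$\phi\in\xxx$ determines adapted discounted prices $X_t(u)$ and progressively measurable drifts
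$D_t(u)$, both jointly measurable in $(\omega,t,u)$. For each $u$, the process
$X_t(u)-\int_0^tD_s(u)ds$ is a local martingale on $I_u$, and $\E\int_0^{\tau(u)}|D_s(u)|ds<\infty$.
\end{ass}

A model is called \emph{arbitrage-free} if $X(u)$ is a $\pp$-local martingale for $\nu$-a.e.\ $u$;
equivalently, if $D=0$ almost everywhere. For the smooth models of Section~\ref{s_bond}, this then
holds for every $u$.

\begin{setup}
Fix $\theta\in[0,1]$, and suppose that prices are positive if $\theta>0$. For $\lambda\ge1$ put
\begin{equation}\label{eq_pen}
\Lambda^u_t(\phi)\triangleq\frac{|D_t(u)|}{X_t(u)^\theta},\qquad
A_\lambda(\phi)\triangleq\E\Big[\Big(\int\Lambda^u_t(\phi)^\lambda\,d\mu(t,u)\Big)^{1/\lambda}\Big].
\end{equation}
Then $\lambda A_\lambda$ is an arbitrage-penalty in the sense of \cite[Definition 2.2]{KH}. The
choice $\theta=0$ is the process $\underline\Lambda$ of that paper, and $\theta=1$ is the absolute
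excess return. Note that $A_\lambda$ is non-decreasing in $\lambda$.
\end{setup}

For a hypothesis class $\hhh\subseteq\xxx$ and $\lambda\ge2$, the two problems of \cite{KH} are
\begin{align}
m(\hhh)&\triangleq\inf\{\ell(\phi):\phi\in\hhh\text{ is arbitrage-free}\},\tag{AFProj}\label{AF}\\
m_\lambda(\hhh)&\triangleq\inf_{\phi\in\hhh}J_\lambda(\phi),\qquad
J_\lambda\triangleq\ell+\lambda A_\lambda .\tag{AFReg}\label{AFReg}
\end{align}
Here $\inf\emptyset=\infty$. Clearly $m_\lambda(\hhh)\le m(\hhh)$.

\section{An Exact Solution to \eqref{AF} Through \eqref{AFReg}}

The argument has two steps. First, each model is assigned an arbitrage-free market, whose distance
from the model is bounded by the penalty. This bound is then used to compare the two problems. The
assignment is the familiar splitting of a quasimartingale into a martingale and a difference of
potentials \cite{Rao}.

\begin{defn}[Correction]
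The \emph{correction} of $\phi\in\xxx$ is a jointly measurable version of
\[
\hat X_t(u)\triangleq X_t(u)-\int_0^tD_s(u)\,ds
+\E\Big[\int_0^{\tau(u)}D_s(u)\,ds\;\Big|\;\F_t\Big],\qquad t\in I_u .
\]
Each $\hat X(u)$ is a local martingale which agrees with $X(u)$ at time $\tau(u)$. The distance to
the correction is
\[
\dd(\phi)\triangleq\E\int|X-\hat X|\,d\mu\quad\text{if }\theta=0,\qquad
\dd(\phi)\triangleq\E\int\min\{1,|X-\hat X|\}\,d\mu\quad\text{if }\theta>0 .
\]
\end{defn}

When $\theta>0$, a drift is penalized less where prices are large, so the time which prices can
spend at high levels must be controlled. The next assumption does this, and is not used when
$\theta=0$. In Section~\ref{s_bond} its parameter $d$ will be the number of factors.

\begin{ass}\label{ass_smooth}
There are $\kappa\ge1$ and $d\geq0$ such that, for all $\phi\in\xxx$ and $u\in\uuu$:
\begin{enumerate}[(i)]
\item asset $u$ has a maturity $\tau(u)\le\kappa$, and $\kappa^{-1}\le w\le\kappa$;
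\item $X(u)-\int_0^\cdot D_s(u)ds$ is a true martingale, and $X_{\tau(u)}(u)\le\kappa$;
\item $\E[Y_t\mid\F_s]\le\kappa(t-s)^{-d/2}\,\E Y_t$ for $s<t\le\tau(u)$, both for $Y=X(u)$ and for
$Y=|D(u)|$.
\end{enumerate}
\end{ass}

\begin{prop}[Error Bound]\label{prop_error}
In each of the following cases,
\begin{equation}\label{eq_error}
\dd(\phi)\le c_\lambda A_\lambda(\phi)\qquad\text{for all }\phi\in\xxx .
\end{equation}
\begin{enumerate}[(i)]
\item $\theta=0$ and $c_\lambda\triangleq\|h\|_{L^{\lambda'}(\mu)}$ is finite. Here
$h(s,u)=w(s,u)^{-1}\int_0^sw(t,u)dt$ if $u$ has a maturity, and
$h(s,u)=w(s,u)^{-1}\int_s^\infty w(t,u)dt$ if $u$ is perpetual.
\item $\theta>0$, Assumption~\ref{ass_smooth} holds with $d\theta<2$, and $\lambda\ge q$, where
$q\ge2$ is fixed so that $d\theta q'<2$. Here $c_\lambda$ is a constant depending only on
$\kappa,d,\theta$ and $q$.
\end{enumerate}
\end{prop}

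\begin{proof}
(i) The quantity $\E|X_t(u)-\hat X_t(u)|$ is at most the integral of $\E|D_s(u)|$ over the times $s$
between $t$ and $\tau(u)$. Fubini's theorem therefore gives $\dd(\phi)\le\E\int|D|\,h\,d\mu$. Apply
H\"older's inequality for each $\omega$.

(ii) Below, $C$ depends only on $\kappa,d,\theta,q$. Fix $u$ and drop it from the notation. Put
$N=\E\int_0^\tau|D_t|dt<\infty$ and $a=\theta q'$, so that $da<2$. By
Assumption~\ref{ass_smooth}~(ii),
\begin{equation}\label{eq_potential}
X_t\le\kappa+\E\Big[\int_t^\tau|D_v|\,dv\;\Big|\;\F_t\Big].
\end{equation}
We claim that
\begin{equation}\label{eq_carleson}
\E\Big[\int_s^\tau X_t^a\,dt\;\Big|\;\F_s\Big]\le C(1+N)^a\qquad(0\le s\le\tau).
\end{equation}
Suppose first that $a\le1$. By \eqref{eq_potential} we have $\E X_t\le\kappa+N$. Jensen's inequality
and Assumption~\ref{ass_smooth}~(iii) give
\[
\E[X_t^a\mid\F_s]\le\kappa^a(\kappa+N)^a(t-s)^{-da/2},
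\]
which is integrable in $t$. Suppose next that $a>1$. Applying Assumption~\ref{ass_smooth}~(iii)
inside \eqref{eq_potential} gives the deterministic bound
\[
X_t\le\kappa+\kappa\int_t^\tau(v-t)^{-d/2}\,\E|D_v|\,dv .
\]
Since $v\mapsto v^{-d/2}$ lies in $L^a(0,\kappa)$, Young's convolution inequality bounds the
$L^a(0,\tau)$ norm of the right-hand side by $C(1+N)$. This proves \eqref{eq_carleson}.

Now apply Lemma~\ref{lem_mart}~(i) with $V=\Lambda$ and $H=X^\theta$. As $VH=|D|$,
\[
N\le C(1+N)^\theta\;\E\Big[\Big(\int_0^\tau\Lambda_t^q\,dt\Big)^{1/q}\Big].
\]
Because $\theta\le1$, we have $\min\{1,N\}\le2N/(1+N)^\theta$. Hence, for every $t\in I_u$,
\[
\E\min\{1,|X_t(u)-\hat X_t(u)|\}\le\min\{1,N\}
\le C\,\E\Big[\Big(\int_0^{\tau(u)}(\Lambda^u_s)^q\,ds\Big)^{1/q}\Big].
\]
Integrate against $\mu$. Assumption~\ref{ass_smooth}~(i) and Jensen's inequality for $\nu$ yield
$\dd(\phi)\le CA_q(\phi)\le CA_\lambda(\phi)$.
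\end{proof}

The following assumption takes the place of the coercivity, closedness and continuity assumptions
of \cite{KH}. It involves no topology on $\xxx$.

\begin{ass}\label{ass_stable}
\begin{enumerate}[(i)]
\item For each $\phi\in\xxx$, the correction $\hat X$ is the price family of a model
$\hat\phi\in\xxx$.
\item There is $L<\infty$ such that $\ell(\hat\phi)\le\ell(\phi)+L\,\dd(\phi)$ for all $\phi\in\xxx$.
\end{enumerate}
\end{ass}

\begin{thrm}[Exactness]\label{thm_main}
Suppose that $\lambda\ge2$ and that one of the cases of Proposition~\ref{prop_error} applies. Let
$\hhh\subseteq\xxx$ be any class with $m_\lambda(\hhh)<\infty$, let $\eps\ge0$, and let $\phi\in\hhh$
satisfy $J_\lambda(\phi)\le m_\lambda(\hhh)+\eps$. Then:
\begin{enumerate}
\item[(i)] $\dd(\phi)\le c_\lambda\,(m(\hhh)+\eps)/\lambda$.
\end{enumerate}
Suppose in addition that Assumption~\ref{ass_stable} holds and that $\lambda>Lc_\lambda$. Since
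$c_\lambda$ is non-increasing, the latter is true for all large $\lambda$. Then:
\begin{enumerate}
\item[(ii)] $m_\lambda(\xxx)=m(\xxx)$, and \eqref{AFReg} and \eqref{AF} have the same, possibly
empty, set of minimizers over $\xxx$.
\item[(iii)] Whether or not $\hhh$ has an arbitrage-free member, the arbitrage-free model $\hat\phi$
satisfies
\begin{equation}\label{eq_oracle}
\big[\ell(\hat\phi)-m(\xxx)\big]+(\lambda-Lc_\lambda)A_\lambda(\phi)
\le m_\lambda(\hhh)-m(\xxx)+\eps ,
\end{equation}
and both terms on the left are non-negative. In particular $\ell(\hat\phi)\le m(\hhh)+\eps$.
\end{enumerate}
\end{thrm}

\begin{proof}
Since $\ell\ge0$, we have $\lambda A_\lambda(\phi)\le m(\hhh)+\eps$. Thus (i) follows from
\eqref{eq_error}.

By Assumption~\ref{ass_stable} and \eqref{eq_error}, every $\psi\in\xxx$ satisfies
\begin{equation}\label{eq_key}
m(\xxx)\le\ell(\hat\psi)\le\ell(\psi)+Lc_\lambda A_\lambda(\psi).
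\end{equation}
In particular $m(\xxx)<\infty$, and
$\ell(\hat\psi)+(\lambda-Lc_\lambda)A_\lambda(\psi)\le J_\lambda(\psi)$. The choice $\psi=\phi$ gives
(iii). The infimum over $\psi$ gives $m(\xxx)\le m_\lambda(\xxx)$, and hence equality. A minimizer
of \eqref{AF} therefore minimizes $J_\lambda$. Conversely, if $J_\lambda(\psi)=m(\xxx)$, then
$(\lambda-Lc_\lambda)A_\lambda(\psi)\le0$. So $\psi$ is arbitrage-free and $\ell(\psi)=m(\xxx)$.
\end{proof}

Parts (ii) and (iii) used only \eqref{eq_key}. They therefore hold for any penalty which vanishes
exactly on the arbitrage-free models and satisfies an inequality of that form.

\begin{ex}[Exactness for Every $\lambda\ge2$]\label{ex_two}
Let $\theta=0$ and let $\beta$ be any Feller process. Let $\xxx$ consist of all measurable
forward-rate models $\phi(t,x,T)\geq0$, $0\le t\le T<\infty$, which have a bounded short rate
$r(t,x)=\phi(t,x,t)$ and whose discounted bond prices
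\[
X_t(T)=\exp\Big(-\int_0^tr(s,\beta_s)ds-\int_t^T\phi(t,\beta_t,v)dv\Big)
\]
satisfy Assumption~\ref{ass_standing}, up to modification. These prices are bounded, so
$\hat X_t(T)=\E[X_T(T)\mid\F_t]$. By the Markov property, $\hat X$ is generated by
\begin{equation}\label{eq_phihat}
\hat\phi(t,x,T)=\frac{\E_{t,x}\big[r(T,\beta_T)\,e^{-\int_t^Tr(s,\beta_s)ds}\big]}
{\E_{t,x}\big[e^{-\int_t^Tr(s,\beta_s)ds}\big]},
\end{equation}
which is a model with the same factors and the same short rate.

As in \cite[Section 3]{KH}, weight time and time to maturity exponentially:
$\mu(dt,dT)=e^{-t}e^{-(T-t)}dt\,dT$. Then $\nu(dT)=e^{-T}dT$, $w=1$ and $h(s,T)=s$. Hence
$c_\lambda=\Gamma(1+\lambda')^{1/\lambda'}\le\sqrt2$. For target prices $0\le X^0\le1$ and $p\ge1$,
the loss $\ell(\phi)=\E\int|X-X^0|^pd\mu$ satisfies Assumption~\ref{ass_stable} with $L=p$. The
regularization is therefore exact for every $\lambda\geq2$ with $\lambda>\sqrt2\,p$. For $p=1$,
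this is every $\lambda\ge2$.
\end{ex}

\begin{remark}[Sharpness]\label{rem_sharp}
Take $\theta=0$ and a single asset of maturity $1$ with deterministic prices.

\emph{The threshold $Lc_\lambda$ cannot be lowered.} Let $w$ be bounded above and away from $0$. Let
$\xxx$ be the set of absolutely continuous paths with $X_1=1$, and let $\ell=L\int|X-X^0|d\mu$, where
$X^0_t=1+\int_t^1h(s)^{\lambda'-1}ds$. Assumption~\ref{ass_stable} holds, and the only
arbitrage-free model is $X\equiv1$. Hence $m(\xxx)=Lc_\lambda^{\lambda'}$, while
$J_\lambda(X^0)=\lambda c_\lambda^{\lambda'-1}$. Thus $m_\lambda(\xxx)<m(\xxx)$ if
$\lambda<Lc_\lambda$.

\emph{Compactness alone gives no rate.} Let $w=1$. Let $\zeta:[0,1]\to[0,1]$ be continuous and
vanish only at $0$. Take $\hhh=\{X_t=1+a+\zeta(a)(1-t):a\in[0,1]\}$ and $\ell=\int_0^1|X_t-3|dt$.
This class is compact, the loss and the penalty are continuous on it, and its only arbitrage-free
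member is $a=0$. However, $m(\hhh)-m_\lambda(\hhh)\ge\sup_a(a-\lambda\zeta(a))$. If $\zeta$ is flat
enough at $0$, this tends to $0$ more slowly than any prescribed rate.
\end{remark}

It remains to see whether the condition $d\theta<2$ is needed. The bond market shows that it is.

\section{Exact Arbitrage-Free Regularization for Bond Pricing}\label{s_bond}

Let $\beta$ be the $d$-dimensional diffusion of Section~\ref{sss_diff}. The horizon is normalized to
$1$, bonds are indexed by their maturity date $T$, and $\mu$ is uniform on $\{0\le t\le T\le1\}$. For
a function $F(t,x,T)$ write $\|F\|_p^p=\E\int|F(t,\beta_t,T)|^pd\mu$.

Fix $K\ge1$ and any non-empty set $\RR$ of smooth functions $r:[0,1]\times\mmm\to[-K,K]$. From now
on, $\xxx$ is the class of all smooth forward-rate models $\phi(t,x,T)$ whose short rate
$r(t,x)=\phi(t,x,t)$ belongs to $\RR$. The bond price function of $\phi$ is
$P(t,x,T)=\exp(-\int_t^T\phi(t,x,v)dv)$. By It\^o's formula,
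\begin{equation}\label{eq_XD}
X_t(T)=e^{-\int_0^tr(s,\beta_s)ds}P(t,\beta_t,T),\qquad
D_t(T)=e^{-\int_0^tr(s,\beta_s)ds}(\LL^rP)(t,\beta_t,T),
\end{equation}
and $X-\int D$ is a true martingale. If $P=1$ on the diagonal $\{t=T\}$, then
$\LL^rP=-\partial_TP-r$ there. Consequently, a smooth function $P>0$ is the price function of a
model with short rate $r$ if and only if
\begin{equation}\label{eq_diag}
P=1\quad\text{and}\quad\LL^rP=0\qquad\text{on }\{t=T\}.
\end{equation}

A model is arbitrage-free if and only if $\LL^rP\equiv0$. It is called a \emph{supermartingale
model} if $\LL^rP\le0$, and $\xxx^-$ denotes the set of these. The correction of $\phi$ has the price
function $\hat P$ which solves $\LL^r\hat P=0$ with $\hat P(T,\cdot,T)=1$. By (D1) and
\eqref{eq_diag} it belongs to a model $\hat\phi\in\xxx$, which is given by \eqref{eq_phihat}. So
Assumption~\ref{ass_stable}~(i) holds, and
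\begin{equation}\label{eq_bounds}
e^{-K}\le\hat P\le e^K,\qquad|\hat\phi|\le K .
\end{equation}
By (D1) and the Markov property, every smooth $F$ which vanishes on the diagonal satisfies
\begin{equation}\label{eq_L1}
\|F\|_1\le e^K\|\LL^rF\|_1 .
\end{equation}

Fix $p\in[1,\infty)$ and a smooth target model $\phi^0$, with price function $P^0$. We consider the
log-price loss and the forward-rate loss,
\[
\ell_P(\phi)\triangleq\|\log P-\log P^0\|_p^p,\qquad\ell_F(\phi)\triangleq\|\phi-\phi^0\|_p^p .
\]
By \eqref{eq_phihat}, the map $r\mapsto\hat\phi$ is continuous for the uniform norm. Hence
\eqref{AF} has a minimizer whenever $\RR$ is compact for that norm, although this is not assumed.
Unless stated otherwise, constants $C$ below depend only on $\beta,K,\phi^0,p$ and $\theta$.

Two lemmas precede the theorems. The first shows that \eqref{AF} is not degenerate.

\begin{lem}\label{lem_positive}
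If $\phi^0$ is not arbitrage-free, then $m(\xxx)>0$ for both losses.
\end{lem}

\begin{proof}
Suppose that $m(\xxx)=0$. Since $\ell_P\le\ell_F$, there are arbitrage-free models, with short rates
$r_n$, whose price functions $P_n$ converge to $P^0$ in measure. By \eqref{eq_bounds} they converge
in $L^1$. Along a subsequence, $r_n\to r_\infty$ weak-$*$ in $L^\infty([0,1]\times\mmm)$. We may thus
pass to the limit in $(\partial_t+\gen_t)P_n=r_nP_n$, in the sense of distributions, and obtain
$(\partial_t+\gen_t)P^0=r_\infty P^0$. Let $r^0$ be the short rate of $\phi^0$. It follows that the
smooth function $\LL^{r^0}P^0/P^0$ does not depend on $T$. It vanishes on the diagonal by
\eqref{eq_diag}, and hence everywhere. So $\phi^0$ is arbitrage-free.
\end{proof}

The second lemma contains the mechanism of failure. The discounted value of
$k^r_{s,y}(t,\beta_t)$ is a bubble: it is a positive martingale before time $s$, and it tends to $0$
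a.s.\ as $t\uparrow s$. We remove it smoothly just before time $s$. The drift needed for this acts
almost entirely on a rare event where the price is very large, and there the penalty hardly sees it.

Put $e(v)=e^{-1/v}$ for $v>0$ and $e(v)=0$ for $v\le0$. Let
$\chi(v)=e(v-1)/(e(v-1)+e(2-v))$. This smooth function equals $0$ for $v\le1$ and $1$ for $v\ge2$.
For every $\alpha\in(0,1)$ there is $C_\alpha$ such that
\begin{equation}\label{eq_flat}
e+|e'|\le C_\alpha\, e(\cdot)^\alpha,\qquad|\chi'|\le C_\alpha\,\chi^\alpha .
\end{equation}

\begin{lem}[Cheap Bubbles]\label{lem_bubble}
Let $r\in\RR$, $(s,y)\in(0,1)\times\mmm$, $\alpha\in(0,1)$ and $\lambda\ge2$. Write $k=k^r_{s,y}$,
and for $2\delta^2<s$ put $k^\delta(t,x)=k(t,x)\,\chi((s-t)/\delta^2)$. Then $k^\delta$ is smooth and
non-negative, it vanishes for $t\ge s-\delta^2$, and $\|k^\delta-k\|_1\to0$ as $\delta\downarrow0$.
Moreover there are functions $V^\delta\ge0$ such that
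\[
|\LL^rk^\delta|\le(k^\delta)^\alpha\,V^\delta,\qquad
\E\Big[\Big(\int_0^1V^\delta(t,\beta_t)^\lambda dt\Big)^{1/\lambda}\Big]
=O\big(\delta^{\,d\alpha-2/\lambda'}\big).
\]
\end{lem}

\begin{proof}
By (D2) and (D3), $\E\,k(t,\beta_t)\le C$ for all $t$. Since $0\le k^\delta\le k$, with equality
$k^\delta=k$ for $t\le s-2\delta^2$, the first assertions follow. Let
$W=[s-2\delta^2,s-\delta^2]$. As $\LL^rk=0$, \eqref{eq_flat} gives
\[
|\LL^rk^\delta|=\delta^{-2}k\,\big|\chi'((s-t)/\delta^2)\big|\le(k^\delta)^\alpha V^\delta,\qquad
V^\delta\triangleq C_\alpha\,\delta^{-2}k^{1-\alpha}1_W(t).
\]
The process $e^{-\int_0^tr(v,\beta_v)dv}k(t,\beta_t)$ is a non-negative continuous martingale on
$W$. By Lemma~\ref{lem_mart}~(ii), (D2) and (D3), with constants now also depending on $\alpha$,
\begin{align*}
\E\sup_{t\in W}k(t,\beta_t)^{1-\alpha}&\le C\int k(s-2\delta^2,x)^{1-\alpha}dx\\
&\le C\delta^{-d(1-\alpha)}\int e^{-\operatorname{dist}(x,y)^2/(C\delta^2)}dx\le C\delta^{d\alpha}.
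\end{align*}
Since $W$ has length $\delta^2$, the expectation in the statement is
$O(\delta^{-2+2/\lambda+d\alpha})$.
\end{proof}

\begin{thrm}[Dichotomy]\label{thm_bond}
Let $\ell=\ell_P$, and let the penalty be \eqref{eq_pen} with $\theta\in[0,1]$. There is
$\lambda_*<\infty$ such that the following hold for all $\lambda\ge\lambda_*$.
\begin{enumerate}[(i)]
\item If $d\theta<2$, then $m_\lambda(\xxx)=m(\xxx)$, and all the conclusions of
Theorem~\ref{thm_main} hold.
\item If $d\theta\ge2$, then $m_\lambda(\xxx)=\inf_{\phi\in\xxx^-}\ell(\phi)$.
\end{enumerate}
In particular, if $d\theta\ge2$ and $\phi^0\in\xxx^-$ is not arbitrage-free, then
$m_\lambda(\xxx)=0<m(\xxx)$ for every $\lambda\ge2$.
\end{thrm}

\begin{proof}
\emph{Step 1: proof of (i).} Parts (i) and (ii) of Assumption~\ref{ass_smooth} are clear. For
$f\ge0$ and $s<t$, (D2) and (D3) give
\begin{equation}\label{eq_ultra}
\sup_x\E_{s,x}f(\beta_t)\le C(t-s)^{-d/2}\int f\,dy\le C(t-s)^{-d/2}\,\E f(\beta_t).
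\end{equation}
The discount factor in \eqref{eq_XD} lies in $[e^{-K},e^K]$, so Assumption~\ref{ass_smooth}~(iii)
holds too. Also $h\le1$. Thus Proposition~\ref{prop_error} applies for all large $\lambda$.

For real numbers $a,b$, convexity gives $|a|^p-|b|^p\le p|a|^{p-1}|a-b|$. Hence
\begin{equation}\label{eq_ab}
|a|^p-|b|^p\le C\min\{1,|a-b|\}\qquad\text{for $a$ in a bounded set and all }b .
\end{equation}
Take $a=\log(\hat P/P^0)$ and $b=\log(P/P^0)$. By \eqref{eq_bounds}, $a$ is bounded and
$\min\{1,|a-b|\}\le C\min\{1,|P-\hat P|\}$. Along the path of $\beta$ we have
$|P-\hat P|\le e^K|X-\hat X|$. This verifies Assumption~\ref{ass_stable}~(ii), and
Theorem~\ref{thm_main} applies.

\medskip
For the remaining steps put $m^-=\inf_{\xxx^-}\ell$ and $z_0=\min\{e^{-K},\min P^0\}$. The function
$\rho(z)=|\log z-\log P^0|^p$ is non-increasing on $(0,z_0]$. It is Lipschitz on $[z_0,\infty)$,
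uniformly in $(t,x,T)$.

\medskip
\emph{Step 2: if $d\theta\ge2$, then $m_\lambda(\xxx)\le m^-$ for every $\lambda\ge2$.} Since
$2/\lambda'<2\le d\theta$, we may choose $\alpha\in(0,\theta)$ with $d\alpha>2/\lambda'$. Let
$\phi\in\xxx^-$ have short rate $r$, and put $g=-\LL^rP\ge0$. By (D1),
\[
(P-\hat P)(t,x,T)=\int_0^1\!\!\int k^r_{s,y}(t,x)\,g(s,y,T)1_{\{s<T\}}\,dy\,ds .
\]
The integrand is jointly measurable, and its norm $\|\cdot\|_1$ is bounded in $(s,y)$. So this is a
Bochner integral in $L^1$, and it lies in the closed convex cone generated by the values of its
integrand. Furthermore, each function $T\mapsto g(s,y,T)1_{\{s<T\}}$ is a bounded pointwise limit of
smooth non-negative functions which vanish on $[0,s]$. Given $\eps>0$, we can therefore find finitely
many kernels $k_i=k^r_{s_i,y_i}$ with $s_i\in(0,1)$, and smooth functions $a_i(T)\ge0$ vanishing on
$[0,s_i]$, such that $\|P-\hat P-\sum_ia_ik_i\|_1<\eps$. Define
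\[
P^\delta\triangleq\hat P+\sum_ia_i(T)\,k_i^\delta(t,x).
\]
This function is smooth, it is at least $\hat P$, and it equals $\hat P$ when $T-t<\delta^2$. By
\eqref{eq_diag}, it is the price function of a model $\phi^\delta\in\xxx$ with short rate $r$.

Since $a_ik_i^\delta\le P^\delta$, Lemma~\ref{lem_bubble} gives
\[
|\LL^rP^\delta|\le\sum_ia_i(k_i^\delta)^\alpha V_i^\delta
\le(P^\delta)^\alpha\sum_ia_i^{1-\alpha}V_i^\delta .
\]
As $\alpha<\theta$ and $P^\delta\ge e^{-K}$, it follows that
$\Lambda^T_t(\phi^\delta)\le C\sum_ia_i(T)^{1-\alpha}V_i^\delta(t,\beta_t)$. The sum is finite and the
$a_i$ are bounded and independent of $\delta$. Hence $A_\lambda(\phi^\delta)\to0$ as
$\delta\downarrow0$. Both $P$ and $P^\delta$ are at least $z_0$, so
$\ell(\phi^\delta)\le\ell(\phi)+C\|P^\delta-P\|_1$. Letting $\delta\downarrow0$ and then
$\eps\downarrow0$ gives $m_\lambda(\xxx)\le\ell(\phi)$.

\medskip
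\emph{Step 3: $m_\lambda(\xxx)\ge m^-$ for large $\lambda$.} Let $\phi\in\xxx$ be arbitrary. We first
cap its prices and then remove the positive part of the drift.

Put $B=2+\max P^0$. Let $\psi$ be a smooth, concave, non-decreasing function on $[0,\infty)$, which is
the identity on $[0,B]$ and is constant on $[2B,\infty)$. Define
\[
Q=e^{-K(T-t)}P,\qquad P_1=e^{K(T-t)}\psi(Q).
\]
Where $Q\le B$, and in particular near the diagonal, $P_1=P$. Elsewhere $P^0\le B\le P_1\le P$. Hence
$\rho(P_1)\le\rho(P)$ everywhere. Using $\psi''\le0$, $\psi(Q)\ge Q\psi'(Q)$ and $r+K\ge0$, we get
\begin{align*}
F\triangleq\LL^rP_1
&=e^{K(T-t)}\Big[\psi'(Q)(\partial_t+\gen_t)Q+\tfrac12\psi''(Q)|\nabla Q|^2-(r+K)\psi(Q)\Big]\\
&\le e^{K(T-t)}\psi'(Q)\,\LL^{r+K}Q=\psi'(Q)\,\LL^rP .
\end{align*}
Here $0\le\psi'\le1$, and $\psi'(Q)=0$ unless $P\le2Be^K$. Therefore $F^+\le C|\LL^rP|/P^\theta$, and
so $\|F^+\|_1\le CA_\lambda(\phi)$ with $C$ independent of $\phi$ and $\lambda$.

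The function $F$ vanishes on the diagonal, so $F=(T-t)F_1$ with $F_1$ smooth. For $\eps>0$ put
\[
g=\tfrac12(T-t)\Big(F_1+\sqrt{F_1^2+\eps^2}\Big).
\]
Then $g$ is smooth, it vanishes on the diagonal, and $F^+\le g\le F^++\eps$. Let $U\ge0$ solve
$\LL^rU=-g$ with $U=0$ on the diagonal, and put $P_2=P_1+U$. Then $P_2$ satisfies \eqref{eq_diag} and
$\LL^rP_2=F-g\le0$. So $P_2$ is the price function of a model in $\xxx^-$, and
$P_2\ge\hat P\ge z_0$ by (D1). It follows that
\[
\rho(P_2)\le\rho(\max\{P_1,z_0\})+CU\le\rho(P_1)+CU\le\rho(P)+CU .
\]
Integrate, use \eqref{eq_L1} for $U$, and let $\eps\downarrow0$. This gives
$m^-\le\ell(\phi)+CA_\lambda(\phi)$. Thus $m^-\le m_\lambda(\xxx)$ once $\lambda\ge C$.

Steps 2 and 3 prove (ii). The last assertion follows from Step 2 and Lemma~\ref{lem_positive}.
\end{proof}

\subsection{The Forward-Rate Loss}

Forward rates are derivatives of log-prices with respect to maturity, so the loss $\ell_F$ is matched
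with a differentiated drift. Put $Z=-\partial_TP=P\phi$, which is the model's price for a claim to
the short rate at time $T$, and let $R=\LL^rP/P$ be the excess return. The residual of the HJM drift
condition is
\[
G(t,x,T)\triangleq(\partial_t+\gen_t)\phi(t,x,T)
-\Big\langle\nabla\phi(t,x,T),\int_t^T\nabla\phi(t,x,v)\,dv\Big\rangle_{g_t}.
\]
Direct differentiation, together with \eqref{eq_diag}, gives
\begin{equation}\label{eq_RG}
R(t,x,T)=-\int_t^TG(t,x,v)\,dv,\qquad\LL^rZ=-\partial_T\LL^rP=RZ+GP .
\end{equation}
Each of $G$ and $\LL^rZ$ therefore vanishes identically if and only if $\phi$ is arbitrage-free. The
absolute value of either one, evaluated at $(t,\beta_t,T)$, can serve as $\Lambda$ in the definition
of $A_\lambda$.

\begin{thrm}\label{thm_fwd}
Let $\ell=\ell_F$.
\begin{enumerate}[(i)]
\item Let $\Lambda=|\LL^rZ|$ and let $d$ be arbitrary. There is $C_*<\infty$ such that parts (ii) and
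(iii) of Theorem~\ref{thm_main} hold for all $\lambda>C_*$, with $C_*$ in place of $Lc_\lambda$.
\item The same is true for $\Lambda=|G|$ if $d=1$.
\item Let $\Lambda=|G|$ and $d\ge2$. Then there is a target $\phi^0\in\xxx^-$ such that
$m_\lambda(\xxx)=0<m(\xxx)$ for every $\lambda\ge2$.
\end{enumerate}
\end{thrm}

\begin{proof}
For (i) and (ii) it suffices to prove $\ell(\hat\phi)\le\ell(\phi)+CA_3(\phi)$ for all
$\phi\in\xxx$, and to take $C_*=\max\{3,C\}$.

(i) Put $\hat Z=\hat P\hat\phi$. Then $\LL^r\hat Z=0$, and $Z=\hat Z=r$ on the diagonal. Also
$P-\hat P=-\int_t^T(Z-\hat Z)dv$. By \eqref{eq_L1},
\[
\|Z-\hat Z\|_1+\|P-\hat P\|_1\le C\|\LL^rZ\|_1 .
\]
Where $P\ge\hat P/2$, use the identity $\phi-\hat\phi=[(Z-\hat Z)-\hat\phi\,(P-\hat P)]/P$. Where
$P<\hat P/2$, use $1\le2|P-\hat P|/\hat P$. In both cases \eqref{eq_bounds} gives
$\min\{1,|\phi-\hat\phi|\}\le C(|Z-\hat Z|+|P-\hat P|)$. By \eqref{eq_ab}, with $a=\hat\phi-\phi^0$
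and $b=\phi-\phi^0$,
\begin{equation}\label{eq_fwdkey}
\ell(\hat\phi)\le\ell(\phi)+C\|\LL^rZ\|_1 .
\end{equation}
This proves (i), since there $\|\LL^rZ\|_1=A_1(\phi)\le A_3(\phi)$.

(ii) Fix $T$. For smooth functions $F,V$ on $[0,T]\times\mmm$, evaluated along $(t,\beta_t)$, write
\[
N_T(F)=\E\int_0^T|\LL^rF|\,dt<\infty,\qquad
n_T(V)=\E\Big[\Big(\int_0^T|V|^3dt\Big)^{1/3}\Big].
\]
Suppose that $|F(T,\cdot)|\le K$. By (D1) and \eqref{eq_ultra} with $d=1$,
\[
\sup_x|F(t,x)|\le C+C\int_t^T(v-t)^{-1/2}\,\E|\LL^rF(v,\beta_v)|\,dv .
\]
By Young's inequality, the right-hand side has $L^{3/2}(0,T)$ norm at most $C(1+N_T(F))$. By
Minkowski's inequality, $t\mapsto\E|V(t,\beta_t)|$ has $L^3(0,T)$ norm at most $n_T(V)$. H\"older's
inequality in $t$ now yields
\begin{equation}\label{eq_product}
\E\int_0^T|VF|\,dt\le C_1\,n_T(V)\,(1+N_T(F)).
\end{equation}

Write $A=A_3(\phi)$. If $C_1A>1/2$, then \eqref{eq_bounds} gives $\ell(\hat\phi)\le C\le2CC_1A$, and
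there is nothing more to prove. Suppose that $C_1A\le1/2$. By \eqref{eq_RG} and Jensen's inequality,
$n_T(R)\le A$ for every $T$, and $\int_0^1n_T(G)dT\le A$. Since $\LL^rP=RP$, \eqref{eq_product} gives
$N_T(P)\le\frac12(1+N_T(P))$, that is, $N_T(P)\le1$. Applying \eqref{eq_product} to both terms of
$\LL^rZ=RZ+GP$ gives
\[
N_T(Z)\le C_1A\,(1+N_T(Z))+2C_1n_T(G).
\]
Hence $N_T(Z)\le2C_1A+4C_1n_T(G)$. Integrating over $T$ shows that $\|\LL^rZ\|_1\le CA$, and
\eqref{eq_fwdkey} completes the proof of (ii).

(iii) Fix $r\in\RR$, with arbitrage-free price function $\hat P$. In this part, constants may also
depend on $r$ and $\lambda$. Let $g(t)\ge0$ be smooth, not identically zero, and supported in
$(0,1/3)$. Let $U(t,x)\ge0$ solve $\LL^rU=-g$ with $U(1,\cdot)=0$, so that $U=0$ for $t\ge1/3$. Put
$a(T)=e(T-1/2)$ and
\[
P^0=\hat P+a(T)\,U(t,x).
\]
This equals $\hat P$ near the diagonal, and $\LL^rP^0=-ag$. So it defines a model $\phi^0\in\xxx^-$
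which is not arbitrage-free. By Lemma~\ref{lem_positive}, $m(\xxx)>0$.

Fix $\lambda\ge2$. Since $d\ge2$, there is $\alpha\in(0,1)$ with $d\alpha>2/\lambda'$. Consider a
finite sum $\tilde U=\sum_i\gamma_ik_i^\delta$, with constants $\gamma_i\ge0$ and poles at times
$s_i\in(0,1/3)$. Then $\tilde P=\hat P+a\tilde U$ defines a model $\tilde\phi\in\xxx$, whose excess
return is $a\,\LL^r\tilde U/\tilde P$. By \eqref{eq_RG}, \eqref{eq_flat} and
Lemma~\ref{lem_bubble}, its HJM residual satisfies
\[
|\tilde G|=\frac{|a'\hat P-a\,\partial_T\hat P|\;|\LL^r\tilde U|}{\tilde P^2}
\le C\sum_i\gamma_i^{1-\alpha}\,\frac{(a\gamma_ik_i^\delta)^\alpha}{\tilde P^2}\,V_i^\delta
\le C\sum_i\gamma_i^{1-\alpha}V_i^\delta .
\]
Thus $A_\lambda(\tilde\phi)\to0$ as $\delta\downarrow0$, for fixed weights and poles. As in Step 2 of
the proof of Theorem~\ref{thm_bond}, $U$ is an $L^1$ limit of sums $\sum_i\gamma_ik_i$. We can
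therefore choose a sequence $U_j$ of functions of the form $\tilde U$, with models $\phi_j$, such
that $\|U_j-U\|_1\to0$ and $A_\lambda(\phi_j)\to0$.

Finally, $\phi_j=-(\partial_T\hat P+a'U_j)/(\hat P+aU_j)$ converges to $\phi^0$ in measure. Using
\eqref{eq_flat} with the exponent $1-1/(2p)$, we find that $|\phi_j|\le C(1+U_j^{1/(2p)})$. So
$(\phi_j)$ is bounded in $L^{2p}$, and hence it converges to $\phi^0$ in $L^p$. Thus
$J_\lambda(\phi_j)\to0$.
\end{proof}

\begin{remark}
If $r=0$, the target in (iii) is $P^0=1+a(T)\int_t^1g(s)ds$. This price is deterministic and falls
over time, so selling the bond short earns a riskless profit. The failure to detect this is not
caused by the compactness of $\mmm$. Suppose that $\beta$ is instead a stationary non-degenerate
Ornstein--Uhlenbeck process in $\rr^d$, $d\ge2$, with stationary density $\pi$. Then $\pi$ is
bounded, $\E\,k^0_{s,y}(t,\beta_t)=\pi(y)$ for $t<s$, and the Gaussian kernel satisfies
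$\int k^0_{s,y}(t,x)^{1-\alpha}dx\le C(s-t)^{d\alpha/2}$. These replace (D2) and (D3) in
Lemma~\ref{lem_bubble} and in the Bochner integral for $U$. So the same construction again gives
smooth models with $r=0$ and $J_\lambda(\phi_j)\to0$.
\end{remark}

\subsection{Consequences for Deep Learning}

Let $\RR$ be the set of all smooth $r$ with $|r|<K$. Let $\hhh_n$ consist of those models in $\xxx$
which are restrictions of feedforward $\tanh$ networks on $\rr^{N+2}$, with input $(t,x,T)$ and at
most $n$ parameters. No $\hhh_n$ is assumed to contain an arbitrage-free model, and the weights are
not bounded.

\begin{cor}\label{cor_nets}
Fix $\lambda\ge2$. Let $\phi_n\in\hhh_n$ satisfy $J_\lambda(\phi_n)\le m_\lambda(\hhh_n)+\eps_n$,
where $\eps_n\to0$.
\begin{enumerate}[(i)]
\item In the situations of Theorem~\ref{thm_bond}~(i) and Theorem~\ref{thm_fwd}~(i)--(ii), suppose
that $\lambda$ exceeds the threshold given there. Then $A_\lambda(\phi_n)\to0$, and the
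arbitrage-free models $\hat\phi_n$ satisfy $\ell(\hat\phi_n)\to m(\xxx)$. If \eqref{AF} has a
minimizer $\phi^*\in\xxx$, then
\[
\ell(\hat\phi_n)-m(\xxx)+A_\lambda(\phi_n)
=O\Big(\inf_{\phi\in\hhh_n}\|\phi-\phi^*\|_{C^2}+\eps_n\Big).
\]
\item In the situations of the last assertion of Theorem~\ref{thm_bond} and of
Theorem~\ref{thm_fwd}~(iii), $\ell(\phi_n)\to0$. That is, however large $\lambda$ is, the networks
converge to the target, which is not arbitrage-free.
\end{enumerate}
\end{cor}

\begin{proof}
By \cite[Theorem 3]{Hor}, networks with one hidden layer and a bounded non-constant $C^2$ activation
approximate any $C^2$ function, together with its derivatives up to order two, uniformly on compact
sets. The condition $|r|<K$ is open, so $\bigcup_n\hhh_n$ is dense in $\xxx$ for the $C^2$ norm. On
$C^2$-bounded sets of models, prices are bounded above and away from $0$, and the integrands of
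$\ell$ and $A_\lambda$ involve at most two derivatives of $\phi$. Hence $J_\lambda$ is Lipschitz on
such sets. It follows that $m_\lambda(\hhh_n)\downarrow m_\lambda(\xxx)$, which gives (ii). In case
(i), it also follows that
$m_\lambda(\hhh_n)-m(\xxx)=O(\inf_{\phi\in\hhh_n}\|\phi-\phi^*\|_{C^2})$ when $\phi^*$ exists. Both
claims in (i) now follow from \eqref{eq_oracle}.
\end{proof}

\section{Conclusion}

Theorem~\ref{thm_main} replaces the limit in the main theorem of \cite{KH} by an equality at a finite
penalty parameter, for classes closed under correction and losses which are Lipschitz along it. It
needs no compactness, it extends to subclasses without arbitrage-free members, and for the
price-drift penalty its threshold is optimal.

Once compactness is dropped, penalties with the same zeros are no longer interchangeable. In the bond
market of Section~\ref{s_bond}, Theorem~\ref{thm_bond} locates the transition at $d\theta=2$ and
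identifies the optimal value on both sides of it. Theorem~\ref{thm_fwd} shows that the HJM residual
is a reliable penalty there only for one factor, and supplies a replacement which is exact for any
number of factors.

The positive results for $\theta>0$ rest on Assumption~\ref{ass_smooth}, which was verified for a
compact factor space and a positive initial density. Their analogues for unbounded factor spaces, or
for a deterministic initial state, are not addressed here.

\end{document}
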